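\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf\LARGE Pulsatile Endocrine Regulation with a Slowly Degrading Pool: Every Smooth Aging Response Allowed by Mass Balance Is Realizable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the impulsive Goodwin's oscillator with a releasable hormone pool, a lower production rate makes the pulses of the 1-cycle weaker and more frequent, as in the aging male. This paper determines what remains of this law for rhythms with several pulses per period. For any three-hormone cascade, let the mean dose and the mean inter-pulse interval be prescribed as smooth positive functions of the production rate on a compact interval. They are reproduced exactly by a family of stable cycles, for some pool degradation rate and some monotone feedback, if and only if secretion stays below production. Every sufficiently small degradation rate is then suitable, and the cycles can attract any given compact set of positive states although the 1-cycle is also stable. The feedback is tailored to the prescribed functions, and these cycles are far from regular. For an arbitrary degradation rate, sufficiently small trends of any shape are reproduced by nearly regular cycles. Conversely, if the intervals lie in a fixed range, nearly regular solutions violate the aging law by at most a constant times their pulse-to-pulse variability. This order is sharp.
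\end{abstract}

\section{Introduction}

Many hormones are secreted in pulses whose size and timing are set by feedback. In the male, pulses of gonadotropin-releasing hormone (GnRH) drive the secretion of luteinizing hormone, which stimulates the production of testosterone (Te). Te in turn inhibits the pulses. With age, the pulses become weaker and more frequent~\cite{VKL09}, and the hormone profiles become less regular~\cite{Pincus96}. A central purpose of modeling this loop is to decide which physiological change accounts for these observations.

The Impulsive Goodwin's Oscillator (IGO) describes the loop as a linear cascade under pulse-modulated feedback~\cite{Aut09,PRM24}. Proskurnikov and Medvedev~\cite{PM26} recently added a releasable GnRH pool, replenished at a rate $v$. Assuming only monotonicity and a natural slope bound on the feedback, they proved that the periodic solution with one pulse per period (the 1-cycle) is unique, and that its dose and period are nondecreasing in $v$. We call this property the \emph{aging law}. It suggests that reduced production alone explains the clinical trend.

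The 1-cycle need not be the rhythm that one observes. Bifurcation studies of the IGO show longer cycles, chaos, and coexisting attractors~\cite{ZCM12,MPZ25}. Global attractivity of the 1-cycle has been established under additional conditions, e.g., for first-order plants~\cite{MP26}. Clinical studies, for their part, report averages over trains of unequal pulses. The relevant question is therefore how the \emph{mean} dose and the \emph{mean} interval of a stable rhythm can depend on $v$.

Averages over a cycle are known to be able to move in counterintuitive directions, as in the hydra effect in ecology~\cite{SH12}. Structural conditions for non-monotone steady-state responses are studied in~\cite{YS26}. The form of our answer is borrowed from the Sonnenschein--Mantel--Debreu theorem in economics, by which aggregate excess demand inherits essentially nothing from individual rationality beyond a budget identity~\cite{Debreu74}. The proofs are unrelated. We also use the idea of designing a cycle through the values and slopes of the modulation functions, developed for 1-cycles in~\cite{MPZ23}. Here a single feedback has to serve a continuum of production rates, to which it has no direct access.

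The paper makes three contributions. First, the smooth response curves of stable cycles are characterized completely when the feedback and the pool degradation rate are free: mass balance is the only constraint. Second, for arbitrary fixed rate constants, all sufficiently small trends are shown to occur on nearly regular cycles. The law can also be reversed when the dose is proportional to the pool content. Third, for bounded intervals, the aging law is extended to all nearly regular solutions, with an error of sharp order that does not depend on the slopes of the feedback.

\section{Model equations}

We use the model of~\cite{PM26}, writing $x$ and $a$ for the pool content $x_r$ and its degradation rate $a_r$.

\paragraph*{Pool and cascade}
Between pulses,
\begin{equation}\label{eq:flow}
\dot x=v-ax,\qquad \dot X=AX,\qquad y=CX,
\end{equation}
where $a,v>0$, $C=[0\;\,0\;\,1]$, and
\[
A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\ 0&g_2&-a_3\end{bmatrix},\qquad
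B=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]

\paragraph*{Pulses}
Let $x_k$ and $y_k$ be the pool content and the output just before the pulse at time $t_k$. We call $y_k$ the $k$-th \emph{sample}. The dose and the following interval are
\begin{equation}\label{eq:mod}
\lambda_k=F(x_k,y_k),\qquad T_k=t_{k+1}-t_k=\Phi(y_k).
\end{equation}
The pulse subtracts $\lambda_k$ from $x$ and adds $\beta B\lambda_k$ to $X$. The positive constants $a_1,a_2,a_3,g_1,g_2,\beta$ are referred to as \emph{the cascade}. Put
\[
g(t)\triangleq\beta C\e^{At}B,\qquad R(T)\triangleq\sum\nolimits_{j\ge1}g(jT).
\]

\paragraph*{Admissible feedback}
A pair $(F,\Phi)$ of $C^1$ functions of nonnegative arguments is \emph{admissible} if $\Phi$ is positive and nondecreasing and
\begin{equation}\label{eq:adm}
F(0,\theta)=0,\quad 0<F_\xi(\xi,\theta)\le1,\quad F_\theta(\xi,\theta)\le0 .
\end{equation}
The feedback does not depend on $v$. By \cite[Theorem~1]{PM26}, every admissible feedback has a unique positive 1-cycle, and its period $T^*(v)$ and dose $\lambda^*(v)$ are nondecreasing in $v$.

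\section{Aging response of $m$-cycles}

Let $\mathcal Q$ be the return map, which takes one pre-pulse state $(x,X)$ to the next. An \emph{$m$-cycle} is an orbit of $\mathcal Q$ of least period $m$. It is called \emph{stable} if the Jacobian of $\mathcal Q^m$ along it is Schur stable. Throughout, ``smooth'' means $C^\infty$, and $I=[v_-,v_+]$ with $0<v_-<v_+$.

A \emph{response curve} is a pair of smooth positive functions $(T(v),\lambda(v))$ on $I$. A feedback \emph{realizes} it if, for some $m$, there is a family of stable $m$-cycles, depending smoothly on $v\in I$, with
\begin{equation}\label{eq:means}
\frac1m\sum_{k=0}^{m-1}T_k=T(v),\qquad
\frac1m\sum_{k=0}^{m-1}\lambda_k=\lambda(v).
\end{equation}
Asking for one smooth family excludes the selection of unrelated attractors at different production rates.

\subsection{Characterization of the response curves}

Our main result is as follows.

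\begin{theorem}\label{thm:main}
Fix any cascade. A response curve is realized, for some $a>0$, by some admissible feedback if and only if
\begin{equation}\label{eq:balance}
\lambda(v)<v\,T(v)\qquad\forall v\in I.
\end{equation}
Let~\eqref{eq:balance} hold and let $\mathcal K\subset(0,\infty)^4$ be compact. Then, for every sufficiently small $a>0$, the curve is realized by a smooth admissible feedback such that, for all $v\in I$:
\begin{enumerate}
\item every orbit of $\mathcal Q$ starting in $\mathcal K$ converges to the $m$-cycle;
\item the unique 1-cycle is also stable;
\item every dose of the $m$-cycle is at least $\frac1{10}\min_I\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}[Consequences for aging]
Both $T$ and $\lambda$ may be proportional to $1/v$, so that a loss of production gives stronger and rarer pulses. They may also change direction any finite number of times, independently of each other. The time average of $y$ over a cycle equals $(\lambda/T)\int_0^\infty g$. Hence the mean Te level can be any smooth function of $v$ strictly between $0$ and $v\int_0^\infty g$. By statement~2), checking the stability of the 1-cycle does not exclude such behavior.
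\end{remark}

Slow degradation is the case suggested in~\cite{PM26}, where stored GnRH is noted to persist for days or weeks. The cycles constructed for Theorem~\ref{thm:main} are, however, not physiological. They consist of rapid volleys, long pauses, and one large surge per period. The next results concern rhythms close to a regular pulse train.

\subsection{Nearly regular cycles}

Given $T^\circ>0$ and $m\ge3$, put
\[
\Gamma_k\triangleq\sum\nolimits_{l\ge0}g\bigl((k+lm)T^\circ\bigr),\qquad k=1,\dots,m,
\]
and read indices modulo $m$, so that $\Gamma_0=\Gamma_m$. Call $m$ \emph{suitable} if two conditions hold. First, the $\Gamma_k$ are distinct and $\Gamma_m$ is the least of them. Second, there is $\alpha\in\mathbb R^m$ with zero sum and $\alpha_k>0$ for $k\ne0$ such that
\begin{equation}\label{eq:suitable}
\vartheta_1<0,\quad \vartheta_0>|\alpha_0|\Gamma_m,\quad\text{where }
\vartheta_k\triangleq\sum\nolimits_j\Gamma_{k-j}\alpha_j .
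\end{equation}

\begin{theorem}\label{thm:local}
Fix any cascade, any $a>0$, and $T^\circ,\lambda^\circ>0$ with
\begin{equation}\label{eq:supply}
\lambda^\circ<(v_-/a)\bigl(1-\e^{-aT^\circ}\bigr).
\end{equation}
All sufficiently large $m$ are suitable. For each suitable $m$, there are $c,\delta_0>0$ with the following property. If $0<\delta<\delta_0$, then every response curve with
\[
\|(T-T^\circ,\lambda-\lambda^\circ)\|_{C^1(I)}\le c\delta
\]
is realized by a smooth admissible feedback, through $m$-cycles with $|T_k-T^\circ|\le\delta$ and $|\lambda_k-\lambda^\circ|\le\delta$ for all $k$.
\end{theorem}

Condition~\eqref{eq:supply} says that the pool can sustain the regular train $(T^\circ,\lambda^\circ)$. A reversal of the law does not require the full freedom of a two-variable function $F$. It also occurs for the multiplicative form singled out in~\cite{PM26}.

\begin{proposition}\label{prop:product}
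Fix any cascade and $a,v^\circ,T^\circ,\delta>0$. There are a smooth admissible feedback with $F(\xi,\theta)=\xi\bar F(\theta)$ and a smooth family of stable cycles, defined for $v$ near $v^\circ$, whose mean dose and mean interval strictly decrease in $v$. Their intervals are within $\delta$ of $T^\circ$, and their doses are within a relative error $\delta$ of a common value.
\end{proposition}

\subsection{The aging law up to irregularity}

The \emph{irregularity} of a solution about a pair $(T,\lambda)$ is
\[
\delta\triangleq\limsup_{n\to\infty}\frac1n\sum_{k<n}
\Bigl(\Bigl|\frac{T_k}{T}-1\Bigr|+\Bigl|\frac{\lambda_k}{\lambda}-1\Bigr|\Bigr).
\]
The natural choice of $(T,\lambda)$ is the pair of long-run means, when these exist. The solution need not be periodic.

\begin{theorem}\label{thm:bound}
Let $0<T_-\le T_+$. There are $M,\delta_*>0$, depending only on $a_1,a_2,a_3,T_-,T_+$, such that the following holds for all $a,v>0$ and every admissible feedback with $T_-\le\Phi\le T_+$. If a solution has irregularity $\delta<\delta_*$ about $(T,\lambda)$, where $T\in[T_-,T_+]$ and $\lambda>0$, then
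\[
\bigl|\ln\bigl(T/T^*(v)\bigr)\bigr|+\bigl|\ln\bigl(\lambda/\lambda^*(v)\bigr)\bigr|\le M\delta .
\]
\end{theorem}

The 1-cycle may be unstable here. Its monotonicity in $v$ gives the following corollary.

\begin{corollary}\label{cor:law}
In the setting of Theorem~\ref{thm:bound}, consider two solutions that differ in their production rates $v_1<v_2$. If they have irregularities $\delta_i<\delta_*$ about $(T^{(i)},\lambda^{(i)})$, then
\[
\max\Bigl\{\ln\frac{T^{(1)}}{T^{(2)}},\ \ln\frac{\lambda^{(1)}}{\lambda^{(2)}}\Bigr\}\le M(\delta_1+\delta_2).
\]
\end{corollary}

For $T_-<T_+$, the linear order cannot be improved. Indeed, apply Theorem~\ref{thm:local} with $T^\circ\in(T_-,T_+)$ to decreasing affine functions with slopes proportional to $\delta$. The construction keeps $\Phi$ within $\delta$ of $T^\circ$. The irregularities are $O(\delta)$, while both logarithms exceed a positive multiple of $\delta$.

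\section{Example}

Take the rates used in~\cite{PM26}, namely $a_1=0.46$, $a_2=0.0114$, $a_3=0.0115$ (in $\mathrm{min}^{-1}$), and let $T^\circ=90$~min. With $\gamma_j=g(jT^\circ)$, direct evaluation gives
\[
\gamma_2/\gamma_1\approx0.72,\qquad \gamma_3/\gamma_1\approx0.39 .
\]
The function $g$ is log-concave, being a convolution of one-sided exponentials. Hence $\gamma_{j+1}<\gamma_j$ and $\gamma_{j+2}<\gamma_j/2$ for all $j\ge1$. For $m=3$, this yields $\Gamma_1>\Gamma_2>\Gamma_3$ and $\Gamma_1>2\Gamma_3$.

Let $(\alpha_0,\alpha_1,\alpha_2)=(-1,\varepsilon,1-\varepsilon)$. As $\varepsilon\to0$,
\[
\vartheta_1\to\Gamma_2-\Gamma_1<0,\qquad \vartheta_0\to\Gamma_1-\Gamma_3>\Gamma_3 .
\]
Thus $m=3$ is suitable. With these rates and any pool satisfying~\eqref{eq:supply}, every sufficiently small aging trend is produced by stable 3-cycles with nearly equal pulses about 90 minutes apart.

\section*{CONCLUSIONS}

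Monotone feedback and a releasable pool do not by themselves determine how a stable rhythm responds to reduced production. When the pool degrades slowly enough, every smooth response compatible with mass balance occurs for some feedback. What survives is the aging law for nearly regular rhythms, with an error proportional to their variability. An explanation of aging by this model therefore needs either a trend that is large compared with the variability, or further information on the modulation functions. The constructions use tailored functions. They leave open whether the law holds on all attractors for a given parametric family, such as Hill functions.

\section{Proofs}

\subsection{Preliminaries}

\paragraph{The impulse response}
Let $b=\min(a_1,a_2,a_3)$. The function $g$ is a positive multiple of a convolution of three exponentials. It is positive for $t>0$ and increasing near zero, where $g(t)\sim\mathrm{const}\cdot t^2$. At infinity, it is an exponential polynomial with leading term $\mathrm{const}\cdot t^\nu\e^{-bt}$, where $\nu+1$ is the multiplicity of $b$. Consequently, $g'/g\to-b$, and for $t\ge1$ and bounded $t'\ge0$,
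\begin{equation}\label{eq:tail}
\|\e^{At}\|,\ g'(t),\ g''(t)=O(g(t)),\quad g(t+t')\asymp g(t).
\end{equation}
Here $\asymp$ means that the ratio is bounded above and below by positive constants.

The next inequality is part of \cite[Lemma~1]{PM26}, where a convexity step is illustrated by a plot. We include an analytic proof.

\begin{lemma}\label{lem:R}
$-TR'(T)>R(T)$ for all $T>0$.
\end{lemma}
\begin{proof}
Up to a positive factor, $TR(T)$ is the second divided difference of $\omega\mapsto T/(\e^{\omega T}-1)$ at $a_1,a_2,a_3$. By the Hermite--Genocchi formula~\cite{DeBoor05}, it is an integral of
\[
\frac{\partial^2}{\partial\omega^2}\frac{T}{\e^{\omega T}-1}
=\frac{2}{\omega^3}\,\frac{u^3\cosh u}{\sinh^3u},\qquad u=\frac{\omega T}2,
\]
against a positive measure independent of $T$. The last fraction has a negative derivative if and only if $3\sinh 2u<2u(2+\cosh 2u)$. This holds by comparison of the power series. Hence $(TR)'<0$.
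\end{proof}

\paragraph{Patching a feedback}
All feedbacks in Theorems~\ref{thm:main} and~\ref{thm:local} are assembled from pieces.

\begin{lemma}\label{lem:patch}
Let $0<\kappa<1$, and let $J_1,\dots,J_r\subset[0,\infty)$ be disjoint closed intervals (\emph{windows}), listed from left to right. Let $F^1\ge\dots\ge F^r>0$ be smooth, with $0<F^i_\xi\le1$ and $F^i_\theta\le0$. Let $0<\Phi^1\le\dots\le\Phi^r$ be smooth and nondecreasing. Then there is a smooth admissible feedback such that, for $\theta\in J_i$, one has $\Phi=\Phi^i$ and $F\le F^i$, with $F=F^i$ whenever $F^i\le\kappa\xi$.
\end{lemma}
\begin{proof}
In each gap, pass from one piece to the next by a convex combination whose weight is a smooth monotone function of $\theta$. Keep the first and last pieces outside the range of the windows. This gives $\Phi$ and a function $\tilde F>0$ with $0<\tilde F_\xi\le1$ and $\tilde F_\theta\le0$.

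Take a smooth concave nondecreasing function $\mu$ with $\mu(z)=z$ near $0$ and $\mu(z)=1$ for $z\ge1/\kappa$. Set $F=\tilde F\mu(z)$, where $z=\xi/\tilde F$. Then
\[
F_\xi=\mu'+(\mu-z\mu')\tilde F_\xi,\qquad F_\theta=(\mu-z\mu')\tilde F_\theta .
\]
The numbers $\mu'$ and $\mu-z\mu'$ are nonnegative, and their sum lies in $(0,1]$. This proves~\eqref{eq:adm}.
\end{proof}

\paragraph{The Jacobian}
Suppose that $\mathcal Q$ maps a state to $(x^+,X^+)$ over an interval $T$. Differentiation, as in \cite[Proposition~2]{PM26}, gives
\begin{equation}\label{eq:jac}
\begin{aligned}
\mathcal Q'={}&\begin{bmatrix}\e^{-aT}&0\\0&\e^{AT}\end{bmatrix}
+\begin{bmatrix}-\e^{-aT}\\ \beta\e^{AT}B\end{bmatrix}\begin{bmatrix}F_\xi&F_\theta C\end{bmatrix}\\
&+\begin{bmatrix}v-ax^+\\AX^+\end{bmatrix}\begin{bmatrix}0&\Phi'C\end{bmatrix}.
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

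\paragraph*{Necessity}
Integrating the pool equation over one period gives
\begin{equation}\label{eq:mass}
m\lambda=v\,mT-a\int x\,dt .
\end{equation}
The integral is positive, so~\eqref{eq:balance} holds.

\paragraph*{Plan of the construction}
The pulses will come in volleys. Three pulses near the end of each volley recover $v$ and $x$ from the samples, which lets the following pause be an arbitrary function of $(v,x)$. Pauses of moderate length set the mean interval. Meanwhile the pool fills up and serves as a counter. After a fixed number of volleys, a longer pause triggers a surge, whose size sets the mean dose.

\paragraph*{Constants}
Put $s=\lambda/T$ and $\Lambda=\frac1{10}\min_I\lambda$. Extend the curve smoothly to a compact neighborhood $I'$ of $I$ on which $s<v$ and $\lambda\ge9\Lambda$. Fix positive constants $T_\pm,\sigma,w_+$ such that, on $I'$,
\[
T_-<T<T_+,\qquad \lambda<s/\sigma<w_+ .
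\]
Let $N=\lfloor a^{-1/5}\rfloor$ and
\begin{gather*}
n=N^3,\quad \tau=N^{-3},\quad L=2NT_+,\quad L'=L+w_++3,\\
\eta=\e^{-\sqrt N},\qquad \varrho=\e^{-bNT_-/2}.
\end{gather*}
All estimates are for $a\to0$ and are uniform in $v\in I'$. A quantity is \emph{negligible} if it and its first derivatives are bounded by $\eta N^{O(1)}$. Notice that $\eta$ is smaller than any power of $1/N$, and $\varrho$ is smaller than any power of $\eta$.

\paragraph*{Step 1: a volley that computes}
A \emph{volley} consists of $N$ pulses, numbered $0,\dots,N-1$, at spacing $\tau$. Their base doses are $\Lambda_k=5\Lambda$ for $k\le N-5$, followed by $4\Lambda,3\Lambda,2\Lambda,\Lambda$. If the volley starts from $X=0$, these doses give the samples
\[
\theta_k=\sum\nolimits_{i<k}\Lambda_i\,g((k-i)\tau).
\]
Let $G_j=g(j\tau)$. Then $G_1\asymp N^{-6}$, $\theta_{k+1}-\theta_k\ge\Lambda G_1$, and $\theta_{N-2},\theta_{N-1}\asymp N^3G_1$. At a time $u$ after the last pulse, the output is
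\[
Y(u)=\sum\nolimits_k\Lambda_k\,g\bigl(u+(N-1-k)\tau\bigr).
\]
For large $u$, one has $Y(u)\asymp Ng(u)$ and $(\ln Y)'\le-b/2$, and the first two derivatives of $\ln Y$ are bounded.

Now add $d_j$ to the dose of pulse $N-4+j$, for $j=0,1,2$. For $j=0,\dots,3$, let $\xi_j$ be the pool content before pulse $N-4+j$, and let $e_j$ be the deviation of its sample from $\theta_{N-4+j}$. Put
\[
r=G_2/G_1\to4,\qquad \chi=r^2-G_3/G_1\to7 .
\]
Given a \emph{command} $u$, choose
\begin{equation}\label{eq:d}
\begin{gathered}
d_0=\eta\xi_0,\qquad d_1=\eta(v-r\xi_0),\\
d_2=\eta(\chi\xi_0-rv)+\eta^2u .
\end{gathered}
\end{equation}
Since $e_j=\sum_{i<j}G_{j-i}d_i$, we obtain
\begin{equation}\label{eq:e}
e_1=\eta G_1\xi_0,\quad e_2=\eta G_1v,\quad e_3=\eta^2G_1u .
\end{equation}

The doses~\eqref{eq:d} can be produced by monotone feedback. To see this, let $E=\e^{-a\tau}$ and $H=(1-E)/a\sim\tau$. The pool equation gives
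\begin{align*}
\xi_1&=E(1-\eta)\xi_0+Hv+\mathrm{const},\\
\xi_2&=p\,\xi_0+p'v+\mathrm{const},
\end{align*}
where $p=E(E(1-\eta)+\eta r)\to1$ and $p'=E(H-\eta)+H>0$. By~\eqref{eq:e}, $(v,\xi_0)$ is an affine function of $(\xi_1,e_1)$. Substitution gives $d_1=D_1(\xi_1,e_1)$, where $D_1$ is affine and
\[
\partial_\xi D_1=\eta/H,\qquad \partial_eD_1<0 .
\]
Likewise, $(v,\xi_0)$ is an affine function of $(\xi_2,e_2)$. So is the pair $(v,x)$, where $x$ is the pool content at the start of the volley. Denote the latter affine function by $(\hat v,\hat x)$ and call it the \emph{readout}. Then $d_2=D_2(\xi_2,e_2)+\eta^2u$, where $D_2$ is affine and
\[
\partial_\xi D_2=\eta\chi/p,\qquad \partial_eD_2=-(r+\chi p'/p)/G_1 .
\]

We shall take $u=U(\hat v,\hat x)$ for a smooth function $U$ with gradient bounded by $N^{O(1)}$. This changes the last two derivatives by at most $\eta^2N^{O(1)}$ and $\eta N^{O(1)}/G_1$, respectively, so their signs are preserved. Write
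\[
\tilde D_0=\eta\xi,\quad \tilde D_1=D_1,\quad \tilde D_2=D_2+\eta^2U(\hat v,\hat x).
\]

\paragraph*{Step 2: the feedback}
Choose three smooth nondecreasing saturation functions.
\begin{itemize}
\item $\psi$ is the identity on $[-\Lambda/8,\Lambda/8]$, with $|\psi|\le\Lambda/4$ and $\psi'\le1$.
\item $\zeta$ is the identity on $[\Lambda,w_+]$, takes values in $[\Lambda/2,w_++1]$, and is constant on $(-\infty,\Lambda/4]$ and on $[w_++2,\infty)$.
\item $\pi$ is the identity on $[NT_--1,L+w_++1]$ and takes values in $[NT_--2,L'-1]$.
\end{itemize}
Let $h=\Lambda G_1/8$ and $\theta^\sharp=(\theta_{N-2}+\theta_{N-1})/2$. Define $T^\sharp$ by $\Lambda R(T^\sharp)=\theta^\sharp$. Since $\theta^\sharp\asymp N^{-3}$, we have $T^\sharp\asymp\ln N$.

The windows and pieces are as follows.
\begin{itemize}
\item $J_0=[0,Y(L)]$: the interval is $\tau$, and the dose is $N^4\zeta(w)$ at $\theta=Y(L+w)$, $w\ge0$. This function of $\theta$ is extended by constants.
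\item $J_1=[Y(L-1),\theta_{N-5}+h]$: the interval is $\tau$ and the dose is $5\Lambda$.
\item $J_{2+j}=\{|\theta-\theta_{N-4+j}|\le h\}$, $j=0,1,2$: the interval is $\tau$ and the dose is
\[
\Lambda_{N-4+j}+\psi\bigl(\tilde D_j(\xi,\theta-\theta_{N-4+j})\bigr).
\]
\item $J_5=\{|\theta-\theta^\sharp|\le h\}$: the interval is $T^\sharp$.
\item $J_6=\{|\theta-\theta_{N-1}|\le h\}$: the interval is $\pi\bigl((\theta-\theta_{N-1})/(\eta^2G_1)\bigr)$.
\item $J_7=[N^{7/2}G_1,N^{9/2}G_1]$: the interval is $L'$.
\item $J_8=[1/N,\infty)$: the interval is $N^6$.
\end{itemize}
On $J_5,\dots,J_8$ the dose is $\Lambda$. Finally, add $\varrho\tanh\xi$ to every dose, so that it is strictly increasing in $\xi$.

For large $N$, the windows and the pieces are ordered as Lemma~\ref{lem:patch} requires. The lemma, with $\kappa=1/2$, gives an admissible feedback. It remains to choose $U$.

\paragraph*{Step 3: two kinds of steps}
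In Steps 3--5, the command $u$ is a free input, and the pieces are used without the modification made in Lemma~\ref{lem:patch} for doses above $\xi/2$. Start a volley, using the piece of $J_1$ for its first pulse, from a state $(x,X)=(x,\varrho Z)$ in the box
\[
\mathcal B=\{|x|\le N^{10},\ \|Z\|\le1\}.
\]

A \emph{waiting step} has $u\in[NT_-,NT_+]$. It consists of the volley and a pause of nominal length $u$.

A \emph{surge step} has $u=L+w$ with $w\in[\Lambda,w_+]$. It consists of the volley, a pause $u$, a dose $N^4w$, an interval $\tau$, a dose $\Lambda$, and a pause $L'$. These values, together with the base doses $\Lambda_k$, are called nominal.

Let $(x^+,Z^+)$ be the state at the end of the step. Its nominal value has $Z^+=0$, with $x^+$ computed from the nominal doses and intervals.

\emph{Claim.} As functions of $(v,x,Z,u)$, the doses, the intervals, and $(x^+,Z^+)$ differ negligibly from their nominal values. The readout differs negligibly from $(v,x)$ and does not depend on $u$. All samples after the first lie in the interiors of the intended windows, and the sample at the end of the step lies in the interior of $J_1$.

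Consider first the volley and the pause after it. If $Z=0$ and the terms $\varrho\tanh\xi$ are omitted, the assertions follow from~\eqref{eq:d} and~\eqref{eq:e}. The $d_j$ are negligible, $|e_j|<h/2$, and $\psi,\pi$ act as the identity. Restoring the omitted terms introduces errors of size $\varrho N^{O(1)}$, together with their derivatives. These errors pass through at most four affine maps with coefficients bounded by $\eta^{-2}N^{O(1)}$, so they remain negligible.

By~\eqref{eq:tail}, the sample after the pause is $Y(u)$ times a factor that differs negligibly from $1$. For a waiting step, it lies in $J_1$, because $Y(NT_+)/Y(L-1)\to\infty$.

For a surge step, this sample lies in $J_0$. As a function of $\ln\theta$, the dose on $J_0$ has first and second derivatives $O(N^4)$. It therefore differs negligibly from $N^4w$. The next sample is $\asymp N^4G_1$ and lies in $J_7$. After the pause $L'$, the sample is $\asymp N^4g(L)$, whereas $Y(L-1)\asymp Ng(L)$. Hence it lies in $J_1$.

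Both steps end with a pause of length at least $NT_--1$. Thus $X^+$ and its derivatives are bounded by $\varrho^2N^{O(1)}$, and $Z^+$ is negligible. This proves the claim.

The nominal derivative $\partial x^+/\partial x$ is at most $\e^{-aNT_-}$, where $aN\asymp N^{-4}$. Also, $|x^+|\le\e^{-aNT_-}|x|+O(N^4)$. Hence every step maps $\mathcal B$ into itself and is a contraction with factor $1-N^{-5}$ in the norm $|x|+\|Z\|$.

\paragraph*{Step 4: the cycle}
For $q\in[T_-,T_+]$ and $w\in[\Lambda,w_+]$, compose $n$ waiting steps with $u=Nq$ and one surge step with $u=L+w$. The composition has a unique fixed point in $\mathcal B$. Let $(x_i,Z_i)$, $i=0,\dots,n$, be the states at the beginnings of the steps. They are smooth in $(v,q,w)$, with first derivatives bounded by $N^{O(1)}$.

One period contains $m=(n+1)N+2$ pulses. The nominal period and total dose are
\begin{gather*}
nNq+(n+1)(N-1)\tau+L+w+\tau+L',\\
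(n+1)(5N-10)\Lambda+N^4w+\Lambda .
\end{gather*}
By the claim, the actual mean interval and mean dose are therefore $(q,\,5\Lambda+w)+o(1)$, in the $C^1$ norm with respect to $(v,q,w)$. The contraction principle and the implicit function theorem give smooth functions
\[
q(v)=T(v)+o(1),\qquad w(v)=\lambda(v)-5\Lambda+o(1),
\]
with bounded derivatives, for which~\eqref{eq:means} holds exactly. From now on, $(x_i,Z_i)$ denotes this solution, as a function of $v$.

We next locate the pool content. On a periodic solution with positive doses, $x<v/a$, so $x$ increases between pulses. Its oscillation is thus at most $m\lambda=O(N^4)$. By~\eqref{eq:mass}, its time average is $(v-s)/a$. Hence, at all times,
\begin{equation}\label{eq:poolsize}
ax=v-s+O(1/N),\qquad x\asymp N^5 .
\end{equation}
In particular, $\dot x=s+o(1)$ between pulses, and
\begin{equation}\label{eq:counter}
x_{i+1}-x_i=N\bigl(\lambda-5\Lambda+o(1)\bigr),\qquad 0\le i<n .
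\end{equation}

\paragraph*{Step 5: a path from $\mathcal K$ to the cycle}
For large $N$, the first sample of a solution starting in $\mathcal K$ lies in $J_8$, and a pause $N^6$ follows. Since $aN^6\ge N/2$, the pool content is then $v/a+o(1)$. By~\eqref{eq:tail}, the sample is below $Y(L+w_++2)$, so the dose is $N^4\zeta(\infty)+O(\varrho)$.

As in Step~3, a sample in $J_7$ and a pause $L'$ follow, and the next sample lies in $J_1$. The state $(x,Z)$ is now $(x_0'(v),0)+o(1)$, uniformly on $\mathcal K$. Here $x'_0(v)=v/a-O(N^4)$ is the smooth function obtained from $v/a$ with the nominal doses and intervals.

Apply $n'=\lfloor\sigma N\rfloor$ nominal surge steps with a common command $L+w'$, and denote the successive pool contents by $x_j'$. For $|x|=O(N^5)$, such a step satisfies
\begin{gather*}
x^+=x-N^4w'+O(N),\\
\partial_xx^+=1-O(N^{-4}),\quad \partial_{w'}x^+=-N^4(1+o(1)).
\end{gather*}
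By~\eqref{eq:poolsize}, $x_0'-x_0=(s+o(1))N^5$. Hence the equation $x'_{n'}=x_0(v)$ has a unique solution $w'(v)=s/\sigma+o(1)$ in $(\Lambda,w_+)$. It is smooth, with derivative bounded by $N^{O(1)}$. Since $s/\sigma>\lambda$, relation~\eqref{eq:counter} shows that
\begin{equation}\label{eq:graphs}
x_0<\dots<x_n<x'_{n'-1}<\dots<x'_0 ,
\end{equation}
with all gaps at least $\Lambda N$. The derivatives of these functions of $v$ are bounded by $N^{O(1)}$.

\paragraph*{Step 6: closing the loop}
Let $u_i(v)$ be the command at step $i$ of the cycle, and let $\hat v_i(v)$ be the first component of the readout there. Since $\hat v_i(v)-v$ is negligible, $\hat v_i$ has a smooth inverse on a fixed neighborhood of $I$. For $\hat v$ in this neighborhood, define
\[
U(\hat v,\hat x)=
\begin{cases}
u_i\bigl(\hat v_i^{-1}(\hat v)\bigr), & |\hat x-x_i(\hat v)|\le2,\\
L+w'(\hat v), & |\hat x-x_j'(\hat v)|\le2,
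\end{cases}
\]
where $0\le i\le n$ and $0\le j<n'$. The strips are disjoint by~\eqref{eq:graphs}. Use cutoff functions to extend $U$ smoothly to $\mathbb R^2$, keeping it unchanged for $\hat v$ in a smaller fixed neighborhood of $I$. The gradient is bounded by $N^{O(1)}$, as Step~1 requires. There is no circularity, because Steps 3--5 did not involve $U$.

Fix $v\in I$. For states within distance $1/2$ of $(x_i,Z_i)$, the readout lies in the $i$-th strip. The command equals $u_i(v)$ at $(x_i,Z_i)$, and its derivatives in $(x,Z)$ are negligible. Thus the closed-loop step maps $(x_i,Z_i)$ to the next point of the cycle, and it is still a contraction on this neighborhood.

By~\eqref{eq:poolsize}, all doses are less than half the pool content, so $F$ coincides with the pieces used above. We have obtained a stable cycle of $\mathcal Q$, depending smoothly on $v$. Its least period is $m$, because it contains exactly one surge. All its doses are at least $\Lambda$, which is statement~3).

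Along the path of Step~5, the pool content is also $\asymp N^5$, and the commands differ negligibly from $L+w'(v)$. By induction over the $n'$ steps, the solution stays within $o(1)$ of the nominal path. It therefore enters the above neighborhood of $(x_0,Z_0)$. This proves statement~1).

Finally, consider the constant interval $T^\sharp$ with the dose $\Lambda+\varrho\tanh x$. The pool equation
\[
x=\frac va-\frac{\Lambda+\varrho\tanh x}{\e^{aT^\sharp}-1}
\]
has a solution $x\sim v/a$, because $T^\sharp\to\infty$. The corresponding sample is $\theta^\sharp(1+O(\varrho))$, an interior point of $J_5$. This is therefore the unique 1-cycle. There $F_\theta=\Phi'=0$, so~\eqref{eq:jac} is block triangular, with the Schur stable blocks $\e^{-aT^\sharp}(1-F_\xi)$ and $\e^{AT^\sharp}$. This proves statement~2).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph*{Large $m$ are suitable}
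Let $\gamma_j=g(jT^\circ)$. Since $g$ is positive and eventually decreases to zero, there is $j_0$ such that $\gamma_l<\gamma_k$ whenever $k<l$ and $l\ge j_0$. For $m\ge j_0$, the remainder $\Gamma_k-\gamma_k$ strictly decreases in $k\in\{1,\dots,m\}$. It tends to zero uniformly as $m\to\infty$.

Let $1\le k<l\le m$. If $\gamma_k\ge\gamma_l$, then $\Gamma_k>\Gamma_l$; this covers $l=m$. The remaining pairs have $l<j_0$, and for them $\Gamma_k<\Gamma_l$ when $m$ is large. So the first condition holds.

Take $\alpha_{-1}=1$ and $\alpha_0=-1-\gamma_2/\gamma_1$, and let the other entries equal $\gamma_2/((m-2)\gamma_1)$. As $m\to\infty$, we have $\vartheta_0\to\gamma_1$, $\vartheta_1\to-\gamma_1$, and $\Gamma_m\to0$. This gives~\eqref{eq:suitable}.

\paragraph*{The pulse trains}
Fix a suitable $m$ and a gain $K$ with $|\alpha_0|/\vartheta_0<K<1/\Gamma_m$. An $m$-periodic train $z=(\lambda_k,T_k)_k$ determines a periodic solution of the linear equations, with
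\begin{align*}
y_k&=\sum\nolimits_{j\ge1}\lambda_{k-j}\,g(t_k-t_{k-j}),\\
x_k&=v/a-\sum\nolimits_{j\ge1}\lambda_{k-j}\,\e^{-a(t_k-t_{k-j})}.
\end{align*}
Let $\mathcal L$ be the differential of $z\mapsto(y_k)_k$ at the regular train $z^\circ=(\lambda^\circ,T^\circ)_k$. There, $\partial y_k/\partial\lambda_j=\Gamma_{k-j}$.

We choose small constants $\varepsilon,\rho,c,\delta_0$ in this order, and introduce two directions $P$ and $V$ in the space of trains.

The direction $P$ has dose components $\mathbf 1_{k=0}-\varepsilon\Gamma_k$ and interval components $\varepsilon\Gamma_k$, each centered to have zero mean. Centering changes all entries of $\mathcal LP$ equally. For small $\varepsilon$, the numbers $(\mathcal LP)_k$ are therefore ordered as the $\Gamma_k$. Along this order, the dose components strictly decrease and the interval components strictly increase. All components of $P$ are less than $1$ in absolute value.

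The direction $V$ has dose components $\alpha_k$. Its interval components are $\varepsilon$ for $k=0$, $-\varepsilon$ for $k=1$, and zero otherwise. Thus $\mathcal LV=\vartheta+O(\varepsilon)$.

Define
\[
z(v)=z^\circ+\delta(P+\rho vV)+W(v),
\]
where $W(v)$ adds $\lambda(v)-\lambda^\circ$ to each dose and $m(T(v)-T^\circ)$ to $T_0$. Then~\eqref{eq:means} holds exactly, and all components of $z(v)$ are within $\delta$ of those of $z^\circ$.

Let a dot now denote $d/dv$. We have $\dot z=\delta\rho(V+O(c/\rho))$ and $\dot y=\delta\rho(\mathcal LV+O(c/\rho+\delta))$. Hence
\begin{gather*}
\dot y_0,\dot T_0>0,\quad \dot y_1,\dot T_1<0,\quad \dot T_k=0\ \ (k\ne0,1),\\
\dot\lambda_0+K\dot y_0>0,\quad \dot\lambda_k>0\ \ (k\ne0),\quad \dot x_k=1/a+O(\delta).
\end{gather*}
Each of $y_k,\lambda_k,T_k$ varies by $O(\delta\rho)$ on $I$. For different $k$, their ranges are separated by at least $c_1\delta$, where $c_1>0$ does not depend on $\rho$.

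\paragraph*{The feedback}
As the window for pulse $k$, take the $\delta\rho$-neighborhood of $y_k(I)$. Put $\Phi^k=T_k\circ y_k^{-1}$ for $k=0,1$, and $\Phi^k\equiv T_k$ otherwise. Put
\begin{align*}
F^k(\xi,\theta)&=\lambda_k\bigl(x_k^{-1}(\xi)\bigr),\qquad k\ne0,\\
F^0(\xi,\theta)&=(\lambda_0+Ky_0)\bigl(x_0^{-1}(\xi)\bigr)-K\theta .
\end{align*}
Extend each one-variable function here, including $\theta\mapsto K\theta$, from its range on the cycles to a smooth monotone function with oscillation $O(\delta\rho)$. For the functions of $\xi$, keep the derivative positive and $O(\delta)$.

For small $\rho$, the pieces, listed in the order of their windows, satisfy the hypotheses of Lemma~\ref{lem:patch}. By~\eqref{eq:supply}, there is $\kappa<1$ with $\lambda_k<\kappa x_k$ for all $k$, all $v\in I$, and small $\delta$. The lemma gives an admissible feedback that generates $z(v)$. The samples are distinct, so the least period is $m$.

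\paragraph*{Stability}
On the cycle, $F_\xi=O(\delta)$ and $\Phi'=O(\varepsilon)$. Moreover, $F_\theta=-K$ at pulse $0$ and $F_\theta=0$ at the other pulses. By~\eqref{eq:jac}, the Jacobian of $\mathcal Q^m$ is within $O(\varepsilon+\delta)$ of a block triangular matrix with diagonal blocks
\begin{equation}\label{eq:blocks}
\e^{-amT^\circ},\qquad \e^{AmT^\circ}(\mathrm{Id}-K\beta BC).
\end{equation}
An eigenvalue $\omega$ of the second block with $|\omega|\ge1$ would satisfy
\[
1+K\sum\nolimits_{l\ge1}g(lmT^\circ)\,\omega^{-l}=0 .
\]
This is impossible, since $K\Gamma_m<1$. So the cycles are stable for small $\varepsilon$ and $\delta$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:product}}

Write $R=R(T^\circ)=\sum_k\Gamma_k$. Take a suitable $m$ so large that $R>3m\Gamma_m$ and $\Gamma_1>3\Gamma_m$, and let $K=1/(2\Gamma_m)$. We may assume that $\delta$ is small.

Form the train $z^\circ+\delta P$ of the previous proof with $\lambda^\circ=1$, and multiply its doses by a small $\phi>0$. At $v=v^\circ$, one has $x_k=v^\circ/a+O(\phi)$. For $\phi$ small compared with $\delta$, the fractions $\lambda_k/x_k$ lie in $(0,1)$ and strictly decrease along the order of the samples. The intervals strictly increase along this order.

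Choose a smooth nonincreasing $\bar F$ with values in $(0,1]$ through the points $(y_k,\lambda_k/x_k)$. Choose a smooth positive nondecreasing $\Phi$ through the points $(y_k,T_k)$. Make both locally constant near the samples, except that
\[
x_0\bar F'(y_0)=-K,\qquad \Phi'(y_1)=\varepsilon'/\phi>0 .
\]

Work in the variables $(x,X/\phi)$ and let $\delta,\phi,\varepsilon'\to0$. By~\eqref{eq:jac}, the pool equation decouples and gives $x=v/a$. The Jacobian of $\mathcal Q^m$ tends to a block triangular matrix with the blocks~\eqref{eq:blocks}. Hence the cycle is stable and continues smoothly in $v$.

Its derivatives with respect to $v$ converge to those of the limiting linearized equations. In the limit, $\ell_k=v\dot\lambda_k/\phi$ and $o_k=v\dot y_k/\phi$ satisfy
\[
\ell_k=1\ \ (k\ne0),\quad \ell_0=1-Ko_0,\quad o_k=R-(1-\ell_0)\Gamma_k .
\]
Thus $1-\ell_0=R/(3\Gamma_m)$, and
\[
\sum_k\ell_k=m-\frac R{3\Gamma_m}<0,\quad o_1=R\Bigl(1-\frac{\Gamma_1}{3\Gamma_m}\Bigr)<0 .
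\]
These strict inequalities persist for small positive parameters, so the mean dose decreases in $v$. Only $T_1$ varies with $v$, and $\dot T_1=\Phi'(y_1)\dot y_1<0$. So the mean interval decreases as well.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:bound}}

Constants below depend only on $a_1,a_2,a_3,T_\pm$.

\paragraph*{A typical pulse}
Let $\varepsilon_k=|T_k/T-1|+|\lambda_k/\lambda-1|$, and let $S_k=v/a-x_k+\lambda_k$ be the deficit of the pool just after pulse $k$. Up to terms that vanish as $k\to\infty$,
\begin{align*}
y_k&=\sum\nolimits_{j=1}^k\lambda_{k-j}\,g(t_k-t_{k-j}),\\
S_k&=\sum\nolimits_{j=0}^k\lambda_{k-j}\,\e^{-a(t_k-t_{k-j})}.
\end{align*}
For the regular train $(T,\lambda)$, these quantities equal $\lambda R(T)$ and $\lambda/(1-\e^{-aT})$.

Both $t_k-t_{k-j}$ and $jT$ are at least $jT_-$, and they differ by at most $T_+\sum_{i=1}^j\varepsilon_{k-i}$. Since $g$ and $g'$ decay exponentially, the upper long-run average of $|y_k/(\lambda R(T))-1|$ is $O(\delta)$. For the relative error of $S_k$, the same argument gives the bound
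\[
\delta(1-\e^{-aT})\sum_{j\ge0}(1+ajT_+)\e^{-ajT_-}
\le\delta\Bigl(\frac{T_+}{T_-}+\frac{T_+^2}{T_-^2}\Bigr),
\]
which does not depend on $a$.

Choose $\delta_*$ small and let $\delta'\in(\delta,\delta_*)$. Then there is an index $k$ at which the logarithms of $T_k,\lambda_k,y_k,S_k$ are all within $\varepsilon=O(\delta')$ of their values for the regular train.

\paragraph*{Comparison with the 1-cycle}
Let $x^*$ be the pre-pulse pool content of the 1-cycle. Its sample and deficit are $y^*=\lambda^*R(T^*)$ and $S^*=\lambda^*/(1-\e^{-aT^*})$. Put $p=\ln(\lambda/\lambda^*)$ and $t=\ln(T/T^*)$. The mean value theorem gives
\[
\ln\frac{R(T)}{R(T^*)}=-\rho t,\qquad
\ln\frac{1-\e^{-aT}}{1-\e^{-aT^*}}=\sigma t,
\]
with $0<\sigma<1$. By Lemma~\ref{lem:R} and compactness of $[T_-,T_+]$, one has $1+c_0\le\rho\le c_1$ for some constants $c_0,c_1>0$.

Suppose that $y_k\ge y^*$. Then $T_k\ge T^*$, and so
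\[
t\ge-\varepsilon,\qquad p\ge\rho t-\varepsilon .
\]
By~\eqref{eq:adm}, $\lambda_k-\lambda^*\le\max(x_k-x^*,0)$. Hence either $\lambda_k\le\lambda^*$ or $S_k\le S^*$. In both cases,
\[
p\le\varepsilon+\max(\sigma t,0).
\]
If $t>0$, the two bounds on $p$ give $c_0t\le(\rho-\sigma)t\le2\varepsilon$. Therefore $|t|=O(\varepsilon)$, and then $|p|=O(\varepsilon)$.

The case $y_k\le y^*$ is symmetric, using $\lambda_k-\lambda^*\ge\min(x_k-x^*,0)$. Letting $\delta'\downarrow\delta$ completes the proof.\hfill$\blacksquare$

\end{document}
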